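\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cG{{\mathcal G}}
\def\cX{{\mathcal X}}
\def\cQ{{\mathcal Q}}
\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}
\def\cU{{\mathcal U}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cJ{{\mathcal J}}
\def\cT{{\mathcal T}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{When is random duality exact? A criterion for Kronecker--Gaussian matrices and tensors on arbitrary sets of frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Random Duality Theory (RDT) bounds the maximum of a Gaussian form by the maximum of a linear process, the random dual. Stojnic derived Lehner's formula from one case in which this bound is tight. We determine when it is tight for Kronecker--Gaussian matrices and tensors with any fixed coefficients, including indefinite and noncommuting ones. The form, plus an arbitrary deterministic potential, is maximized over an arbitrary set of orthonormal $k$-frames in $\R^n$, with $k$ fixed and $n\to\infty$.

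Three properties are shown to be equivalent: the bound is asymptotically tight; two correlated copies of the dual satisfy a stability condition; the dual value can be approached with a number of gradient evaluations independent of $n$. No convexity, separability or uniqueness is assumed. If the dual has an essentially unique solution, given row by row by a Sobolev gradient map, the condition says that an explicit positive map on $k\times k$ matrices has spectral radius at most one. For Lehner's formula this radius is exactly one.

\bigskip\noindent{\bf Index Terms: Strong random duality; Gaussian comparison; Lehner's formula; de Almeida--Thouless condition}.

\section{Introduction}

Lehner's formula \cite{Lehner} and strong asymptotic freeness \cite{HT,Schultz} give the spectral edges of Kronecker--Gaussian matrices. For positive semi-definite coefficients, Collins and Yamagishi \cite{CY} recovered the upper bound by Gaussian comparison. Stojnic \cite{S1} treated both bounds through RDT, and later the lower bound for indefinite coefficients \cite{S2}.

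The appeal of this route is that it does not need a spectrum. The comparison still applies when the sphere is replaced by a nonconvex or discrete set. What is then missing is a way to tell whether the resulting bound is the right answer, a property known as \emph{strong random duality}. In \cite{S1} it is tested on the full Stiefel manifold, using two replicas with a matrix-valued overlap.

We show that matrix-overlapped replicas decide the question on every set of frames, for all fixed coefficients, and for tensors of every fixed order (Theorem \ref{thm:main}). The criterion involves only the linear problem. The theorem also says that a tight comparison always has an algorithmic explanation: a near-maximizer can then be found from boundedly many gradient evaluations, which in the matrix case are matrix--vector products. This is a statement about queries; the computation between queries is not restricted. Under a regularity assumption on the dual solution, the criterion becomes a finite-dimensional eigenvalue test (Theorem \ref{thm:AT}). We apply it to tensor analogues of Lehner's formula and to random assignment problems of bounded rank.

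\section{Kronecker--Gaussian forms -- preliminaries and prior work}

\subsection{Setup and context}

Fix positive integers $k,l,p$, orders $1\le p_i\le p$, and arbitrary tensors $F_i\in(\R^k)^{\otimes p_i}$, $i=1,\dots,l$. Let $G_i\in(\R^n)^{\otimes p_i}$ be independent with i.i.d.\ standard normal entries. For $X\in\R^{n\times k}$ set
\begin{equation}\label{eq:G}
\cG(X)=\frac1{\sqrt n}\sum_{i=1}^l\la G_i,X^{\otimes p_i}F_i\ra .
\end{equation}
This is the form of the tensors $F_i\otimes G_i$ evaluated at ${\rm vec}(X)$. Its covariance is
\[
\E\,\cG(X)\cG(X')=\frac1n\psi(X^TX'),\qquad \psi(Q)=\sum_{i=1}^l\la F_i,Q^{\otimes p_i}F_i\ra .
\]
The function $\psi$ need not be convex. Let $\cQ=\{Q=Q^T:0\preceq Q\preceq I\}$, and for symmetric $D$ put
\[
K=\nabla\psi(I),\qquad \Phi(D)=\nabla^2\psi(I)[D],\qquad \theta(D)=\la D,\Phi(D)\ra,\qquad \Psi(D)=K-\nabla\psi(I-D).
\]
For symmetric matrices $F_i$, as in \cite{S1}, one has $K=2\sum_iF_i^2$ and $\Phi(D)=\Psi(D)=2\sum_iF_iDF_i$.

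We write $\St(n,k)=\{X:X^TX=I\}$ and $\|\cdot\|$ for Euclidean norms. Unless stated otherwise, $c$ denotes constants depending only on $k$ and the $F_i$. A \emph{field of covariance $\Sigma$} is a matrix with $n$ independent $N(0,\Sigma/n)$ rows. An \emph{$\eta$-maximizer} is a point whose value is within $\eta$ of the supremum.

Tightness of the comparisons of Slepian and Gordon \cite{Slepian,Gordon} is well understood under convexity \cite{S0,TOH}. For some nonconvex separable problems it has been proved by matching the bound with a message passing algorithm \cite{MR,Vil}. The sufficient condition in \cite{Vil} is a strict form of the de Almeida--Thouless condition \cite{AT}. Necessity of that condition for replica symmetry in the SK model is due to Toninelli \cite{Ton}. Sharp thresholds are known on spheres \cite{CS} and products of spheres \cite{HS}, and the free energy of nonconvex vector spin glasses with product reference measures was recently identified in \cite{CHI}.

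On arbitrary sets, the closest work is that of Bosch \cite{Bosch}. It proves an asymptotic matrix Gordon inequality by removing the skew part of the overlap through synchronization, and our Theorem \ref{thm:dual} uses the same idea. It also gives, for $k=1$, an equality criterion in terms of the Gibbs measures of the interpolating system. We know of no earlier necessary and sufficient condition in terms of the dual alone for forms (\ref{eq:G}) on arbitrary sets.

\subsection{Elementary properties of the covariance}

If $Q,B_1,\dots,B_r\succeq0$, then $\nabla^r\psi(Q)[B_1,\dots,B_r]\ge0$, since tensor products of positive semi-definite matrices are positive semi-definite. Hence $\nabla\psi$, $\Phi$ and $\theta$ are nonnegative and increasing on the positive semi-definite cone. For the same reason $\Psi$ is increasing on $\cQ$ and concave along rays. For $D\in\cQ$ and $\lambda\ge1$ this gives
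\begin{equation}\label{eq:Psi}
(1-\|D\|_{op})^p\,\Phi(D)\preceq\Psi(D)\preceq\Phi(D),\qquad \Psi(D)\preceq\lambda\Psi(D/\lambda),\qquad \Psi(D)\preceq K .
\end{equation}
Next, let $\Theta(Q)=\psi(Q)-\psi(I)+\la K,I-Q\ra$. Then
\begin{equation}\label{eq:Theta}
\Theta(Q)\ge p^{-2}\,\theta(I-Q)\ge0\qquad(Q\in\cQ).
\end{equation}
Indeed, in an eigenbasis of $Q$, $\psi$ is a nonnegative combination of products $q_1\cdots q_r$ of eigenvalues. With $d_a=1-q_a$, such a product contributes $\sum_{a\ne b}d_ad_b$ to $\theta$. It contributes $\sum_ad_a(1-q_1\cdots q_{a-1})\ge d_1d_2$ to $\Theta$, and the order of the factors is arbitrary.

Finally, a net argument gives $\E\|G_i\|_{inj}\le c\sqrt n$ for the injective norm. If a tensor $T$ lies in a product of subspaces of dimension at most $k$, then
\begin{equation}\label{eq:inj}
|\la G_i,T\ra|\le k^{p/2}\|G_i\|_{inj}\|T\|.
\end{equation}
In particular, the Lipschitz constant of $\cG$ on a ball of fixed radius has expectation $O(1)$.

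\section{RDT characterization of exactness}

We follow the four stages of RDT as arranged in \cite{S1}: the primal, the dual, the analysis of the dual, and strong duality. The main result belongs to the last stage.

\subsection{Representing the random primal}

Let $\cX_n\subset\St(n,k)$ be any nonempty set and $f=f_n:\cX_n\to\R$ any function bounded above. The expected \emph{random primal} is
\[
\xi_n=\E\sup_{X\in\cX_n}\big[f(X)+\cG(X)\big].
\]
Frames arise as in \cite{S1}. A unit vector in $\R^{nk}$ can be written ${\rm vec}(XR)$ with $X\in\St(n,k)$ and $\|R\|=1$, and $R$ is absorbed into the coefficients. By a finite net in $R$ and Gaussian concentration, the maximum over $R$ can be taken outside the expectation with vanishing error.

If $Kv=0$ for a unit vector $v$, then every contraction of every $F_i$ with $v$ vanishes, so $\cG$ does not depend on the column $Xv$. One can maximize $f$ over this column and reduce $k$. The assumption $K\succ0$, made from Section \ref{sec:handle} on, is thus a normalization.

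\subsection{Determining the random dual}

With $Y$ a field of covariance $K$, the expected \emph{random dual} is
\[
L_n=\E\sup_{X\in\cX_n}\big[f(X)+\la Y,X\ra\big].
\]
Slepian's lemma does not compare $\xi_n$ with $L_n$, because $\Theta$ may be negative at nonsymmetric overlaps. The next lemma removes those overlaps. It is a weak form of Panchenko's synchronization \cite{Pan18}, and we prove it by the argument behind Talagrand's positivity principle \cite{TalBook}.

\begin{lemma}\label{lem:sym}
For every $\delta>0$ there is $v=v(\delta,k)$ with the following property. For every $n$ there is a random function $h$ on $\St(n,k)$, a mixture of centered Gaussian processes of variance at most $v$, such that for every finitely supported probability $\nu$, two independent samples from the probability proportional to $e^h\nu$ satisfy $\P(\dist(X^TX',\cQ)\ge\delta)\le\delta$.
\end{lemma}

\begin{proof}
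Let $\chi_j(Q)=\la B_j,Q^{\otimes r_j}B_j\ra$, where $B_j$ runs through a countable dense set of unit tensors of all orders. Together with constants, these span the polynomials with $\chi(Q^T)=\chi(Q)$, because each homogeneous part of such a polynomial is $\tr(SQ^{\otimes r})$ with $S$ symmetric. Take independent centered Gaussian processes $g_j$ with covariances $\chi_j(X^TX')$ and independent $u_j$ uniform on $[1,2]$. Set $h=s\sum_j2^{-j}u_jg_j$. Let $Q_{ab}$ be the overlaps of independent samples from $e^h\nu$.

We use the Ghirlanda--Guerra perturbation theorem (\cite[Theorem 3.2]{PanBook}; see \cite{Pan18} for matrix overlaps). Its hypothesis is that, uniformly for bounded $u$, the $L^1$ fluctuations of $\log\int e^hd\nu$ are $o(s^2)$ as $s\to\infty$. Here they are $O(s)$ uniformly in $n$ and $\nu$, by Gaussian concentration. Its conclusion is that, for $\chi=\chi_j$ and bounded $\phi=\phi((Q_{ab})_{a,b\le r})$, the identity
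\begin{equation}\label{eq:GG}
\E\,\phi\,\chi(Q_{1,r+1})=\frac1r\,\E\phi\;\E\chi(Q_{12})+\frac1r\sum_{a=2}^r\E\,\phi\,\chi(Q_{1a})
\end{equation}
holds conditionally on $u$, with an error tending to zero in $L^1(u)$.

Suppose the lemma fails for every $s$, and let $\cB=\{Q:\dist(Q,\cQ)\ge\delta\}$. Choose suitable $u$ for each $s$ and take a weak limit as $s\to\infty$. This gives an exchangeable Gram array with $\pi=\P(Q_{12}\in\cB)>0$. It satisfies (\ref{eq:GG}) for all bounded Borel $\chi$ invariant under transposition.

Let $\cE_r$ be the event that $Q_{ab}\in\cB$ for all distinct $a,b\le r$. By (\ref{eq:GG}), $\P(\cE_r,\ Q_{a,r+1}\notin\cB)=(1-\pi)\P(\cE_r)/r$ for each $a\le r$. Hence $\P(\cE_{r+1})\ge\pi\P(\cE_r)$, and there are arbitrarily large families of frames with all mutual overlaps in $\cB$.

By Ramsey's theorem, for any $\eta$ and $r$ we find $2r$ frames and $Q\in\cB$ with $\|Q_{ab}-Q\|\le\eta$ whenever $a<b$. Let $U$ and $V$ be the averages of the first and last $r$ frames. Each of $\|U\|^2$, $\|V\|^2$, $\la U,V\ra$ equals $\tr Q+O(\eta+1/r)$. Therefore $Q=U^TV+O(\eta)=U^TU+O(\sqrt{\eta+1/r})$. Since $U^TU\in\cQ$, this is a contradiction.
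\end{proof}

\begin{theorem}\label{thm:dual}
For any fixed coefficients, $\xi_n\le L_n+o(1)$, uniformly in $\cX_n$ and $f$.
\end{theorem}

\begin{proof}
Let $\delta=\delta_n\to0$ so slowly that $v(\delta,k)\le n$. Take $h$ from Lemma \ref{lem:sym}, and set $\kappa=\delta^{-1/2}$, $\beta=\kappa n$. Partition $\cX_n$ into at most $(c\kappa)^{nk}$ cells of diameter at most $1/\kappa$. Keep one point of each cell, at which $f$ is within $1/\kappa$ of its supremum on the cell. This changes $\xi_n$ and $L_n$ by $o(1)$, and now
\begin{equation}\label{eq:net}
\log|\cX_n|=o(\beta),\qquad \E\max_{\cX_n}|h|=o(\beta).
\end{equation}
Put $H_t(X)=f(X)+\sqrt t\,\cG(X)+\sqrt{1-t}\,\la Y,X\ra$ and $\varphi(t)=\beta^{-1}\E\log\sum_Xe^{\beta H_t(X)+h(X)}$. By (\ref{eq:net}), $\varphi(t)=\E\max H_t+o(1)$. For two independent Gibbs samples $X,X'$,
\begin{equation}\label{eq:der}
\varphi'(t)=-\frac\kappa2\,\E\,\Theta(X^TX')\le-\frac\kappa2\,\E\,\Theta_+(X^TX')+c\sqrt\delta .
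\end{equation}
The equality is Gaussian integration by parts. The inequality follows from (\ref{eq:Theta}) and Lemma \ref{lem:sym}, applied conditionally on $H_t$. Thus, uniformly in $t$,
\begin{equation}\label{eq:sand}
\xi_n-o(1)\le\E\max H_t\le L_n+o(1).\qedhere
\end{equation}
\end{proof}

\subsection{Handling the random dual}\label{sec:handle}

From now on $K\succ0$. The dual may have many well separated near-maximizers, but never exponentially many.

\begin{lemma}\label{lem:few}
Let $\cX_n$ be finite, $\eta=\eta_n\to0$ and $\eps>0$. With probability tending to one, the set $A(Y)$ of $\eta$-maximizers of $f+\la Y,\cdot\ra$ has an $\eps$-net of size at most $e^{\eps n}$.
\end{lemma}

\begin{proof}
Let $\Lambda(Y)$ be the maximum and $Z$ an independent copy of $Y$. Then
\[
\Lambda(Y+\sqrt\eta Z)\ge\Lambda(Y)-\eta+\sqrt\eta\max_{X\in A(Y)}\la Z,X\ra .
\]
The left side has the law of $\Lambda(\sqrt{1+\eta}\,Y)$, whose mean is at most $L_n+c\eta$. So $\E\max_{A(Y)}\la Z,X\ra\le c\sqrt\eta$. Conclude by Sudakov's minoration, conditionally on $Y$, and Markov's inequality.
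\end{proof}

We now replicate the dual. For $Q\in\cQ$ and $0\preceq C\preceq K$, let $(Y,Y')$ be a field of covariance $\left(\begin{smallmatrix}K&C\\C&K\end{smallmatrix}\right)$ and set
\[
L_n^{(2)}(Q,C,\eta)=\E\sup\big\{f(X)+f(X')+\la Y,X\ra+\la Y',X'\ra:\ X,X'\in\cX_n,\ \|X^TX'-Q\|\le\eta\big\},
\]
with $\sup\emptyset=-\infty$. Clearly $L_n^{(2)}\le2L_n$. Call $(Q,C)$ a \emph{doubling pair} if
\[
\liminf_n\big(2L_n-L_n^{(2)}(Q,C,\eta)\big)=0\quad\mbox{for every }\eta>0.
\]
In words, duals whose fields have cross-covariance $C$ admit near-maximizers with overlap $Q$.

\subsection{Deciding strong random duality}

An \emph{$m$-query procedure} is a randomized measurable rule that knows $\cX_n$, $f$ and the $F_i$. It evaluates $\nabla\cG$ at no more than $m$ adaptively chosen points and outputs $X\in\cX_n$.

\begin{theorem}\label{thm:main}
Fix coefficients with $K\succ0$. Let $n$ range over any infinite set, with arbitrary nonempty $\cX_n\subset\St(n,k)$ and $f_n$ bounded above. The following are equivalent.
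\begin{enumerate}
\item[(a)] $\liminf_n(L_n-\xi_n)=0$.
\item[(b)] For every $t\in(0,1)$ and $\eps>0$ there is a doubling pair $(Q,C)$ with
\begin{equation}\label{eq:crit}
\theta(I-Q)\le\eps\qquad\mbox{and}\qquad C\prec(1-t)K+t\nabla\psi(Q).
\end{equation}
\item[(c)] For every $\eps>0$ there is $m$ such that, for infinitely many $n$, some $m$-query procedure achieves $\E[f(X)+\cG(X)]\ge L_n-\eps$.
\end{enumerate}
Consequently, $L_n-\xi_n\to0$ if and only if (b) holds along every subsequence, if and only if (c) holds with ``all large $n$'' in place of ``infinitely many $n$''.
\end{theorem}

The matrix $(1-t)K+t\nabla\psi(Q)$ is the cross-covariance in the replicated system of \cite{S1}, which follows Talagrand \cite{Tal06}. There one asks that no nontrivial overlap double at this cross-covariance. That is not necessary on general sets: for $\cX_n=\{\pm e_1\}$ and $f=0$, duality is strong although the overlap $-1$ attains twice the dual value. Condition (b) asks instead that \emph{some} nearly trivial overlap double at a \emph{smaller} cross-covariance.

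Theorem \ref{thm:dual} gives (c)$\Rightarrow$(a). The last sentence of Theorem \ref{thm:main} follows by passing to subsequences: if $m$ queries fail at $n_m\uparrow\infty$ for each $m$, apply the equivalence to $\{n_m\}$. The next three subsections prove (a)$\Rightarrow$(b)$\Rightarrow$(c).

\subsubsection{Establishing (a)$\Rightarrow$(b)}

Pass to a subsequence with $L_n-\xi_n\to0$. Use the finite subset, and the $h,\delta,\kappa,\beta$, from the proof of Theorem \ref{thm:dual}; passing to a subset only decreases $L^{(2)}_n$. Given $t_0\in(0,1)$ and $\eps>0$, choose $0<\sigma\le(1-t_0)/2$ with
\[
\vartheta:=8\sigma\tr K/(1-t_0)\le\eps/p^2 .
\]
For $t\le1-\sigma$ and an independent copy $Z$ of $Y$, put
\[
H_t^Z(X)=f(X)+\sqrt t\,\cG(X)+\la\sqrt{1-\sigma-t}\,Y+\sqrt\sigma Z,X\ra,\qquad
\Lambda_t(Z)=\frac1\beta\log\sum_Xe^{\beta H^Z_t(X)+h(X)}.
\]
By (\ref{eq:sand}) there is $\gamma=\gamma_n\to0$, with $\gamma\ge\sqrt\delta$, such that $|\E\Lambda_t-L_n|\le\gamma$ for all $t$. Set $\mu=\sqrt\gamma$ and $\zeta=\mu/\kappa$.

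\emph{Step 1: resampling $Z$ costs little overlap.} We insert one weak level of replica symmetry breaking, in the manner of Guerra \cite{Guerra}. Let $(w_\alpha)$ be Poisson--Dirichlet weights of parameter $\zeta$, and $Z_\alpha$ independent copies of $Z$. We recall the following from \cite[Section 13.1]{TalBook}, for $W>0$ such that $W(Z)$ and $1/W(Z)$ have all moments. First, $\E\log\sum_\alpha w_\alpha W(Z_\alpha)=\zeta^{-1}\log\E W^\zeta$. Second, two indices sampled independently with weights proportional to $w_\alpha W(Z_\alpha)$ differ with probability $\zeta$. Given that they differ, their marks are independent, with density $W^\zeta/\E W^\zeta$.

Apply this with $W=e^{\beta\Lambda_t}$, conditionally on $(\cG,Y,h)$. Then
\[
\tilde\varphi(t):=\frac1\beta\E\log\sum_{\alpha,X}w_\alpha e^{\beta H_t^{Z_\alpha}(X)+h(X)}=\frac1{\mu n}\E\log\E_Ze^{\mu n\Lambda_t}.
\]
In standard Gaussian coordinates for $Z$, $\Lambda_t$ has Lipschitz constant at most $\sqrt{\sigma\tr K/n}$. Hence
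\begin{equation}\label{eq:tilt}
0\le\tilde\varphi(t)-\E\Lambda_t\le\tfrac12\mu\sigma\tr K .
\end{equation}
Sample $(\alpha,X)$ and $(\alpha',X')$ from the Gibbs measure of $\tilde\varphi(t)$, and let $\P_t^*$ be the law conditioned on $\alpha\ne\alpha'$. Summing over $\alpha$ merely replaces $f$ by a random potential independent of $(\cG,Y,h)$. So (\ref{eq:der}) applies and gives $\tilde\varphi'(t)\le-\frac\mu2\E^*_t\Theta_++c\gamma$. With (\ref{eq:tilt}),
\[
\int_0^{1-\sigma}\E_t^*\Theta_+(X^TX')\,dt\le\sigma\tr K+o(1).
\]
Choose $t=t_n\in[t_0,1-\sigma]$ with $\E_t^*\Theta_+\le\vartheta/4+o(1)$. Lemma \ref{lem:sym} also gives $\P^*_t(\dist(X^TX',\cQ)\ge\delta)\le\delta/\zeta\to0$. The law of $h$ is unchanged under $\P^*_t$, so by (\ref{eq:net}) the samples are $o(1)$-maximizers with probability $1-o(1)$.

Write $Z,Z'$ for $Z_\alpha,Z_{\alpha'}$. By Markov's inequality, the following event has $\P_t^*$-probability at least $1/3$: the functions $H_t^Z$ and $H_t^{Z'}$ have $o(1)$-maximizers whose overlap is within $\delta$ of $\{Q\in\cQ:\Theta(Q)\le\vartheta\}$.

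\emph{Step 2: removing the tilt.} Compare $\P_t^*$ with the law under which $Z,Z'$ are independent copies of $Y$. By the Lipschitz bound, the density has second moment at most $e^{c\mu^2n}$. By Cauchy--Schwarz, the event above has untilted probability $e^{-o(n)}$.

Cover the overlaps by polynomially many balls of radius $1/n$ and pass to a subsequence. We obtain $Q\in\cQ$ with $\Theta(Q)\le\vartheta$, and $\eta_n\to0$, such that
\[
\cX^{(2)}=\{(X,X')\in\cX_n^2:\|X^TX'-Q\|\le\eta_n\}
\]
contains a pair of $o(1)$-maximizers with probability $e^{-o(n)}$. All the maxima involved are $O(n^{-1/2})$-Lipschitz functions of standard Gaussians. Concentration therefore gives
\begin{equation}\label{eq:pair}
\E\max_{\cX^{(2)}}\big[H_t^Z(X)+H_t^{Z'}(X')\big]\ge2L_n-o(1).
\end{equation}
We may assume that $t_n$ converges, and replace it by its limit $t$.

\emph{Step 3: passing to the dual.} Write $\left(\begin{smallmatrix}I&Q\\Q&I\end{smallmatrix}\right)^{1/2}=(R_1,R_2)$ with $R_a\in\R^{2k\times k}$. By polar decomposition, each pair in $\cX^{(2)}$ is uniformly within $o(1)$ of $(UR_1,UR_2)$ for some $U\in\St(n,2k)$. The function $\cG(UR_1)+\cG(UR_2)$ has the form (\ref{eq:G}), with coefficients $(R_1^{\otimes p_i}+R_2^{\otimes p_i})F_i$. Its dual field has covariance $\sum_{a,b}R_a\nabla\psi(R_a^TR_b)R_b^T$. Its dual process is thus $\la Y_1,UR_1\ra+\la Y_2,UR_2\ra$, where $Y_1,Y_2$ have covariance $K$ and cross-covariance $\nabla\psi(Q)$.

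Apply Theorem \ref{thm:dual} to this form in (\ref{eq:pair}), conditionally on $Y,Z,Z'$. It shows that $(Q,C)$ is doubling for
\[
C=t\nabla\psi(Q)+(1-\sigma-t)K\prec(1-t_0)K+t_0\nabla\psi(Q).
\]
By (\ref{eq:Theta}), $\theta(I-Q)\le\eps$. This proves (b). \qed

\subsubsection{Conditioning a maximizer that is not unique}

If the dual had an essentially unique maximizer, we could now use its conditional expectations given parts of $Y$. In general the two maximizers in a doubling pair are selected jointly, and each depends on both fields. Lemma \ref{lem:few} says that the selection costs only $o(n)$ bits. We construct a conditional expectation that ignores this much information. The idea of discarding subexponential factors along an ultrafilter is borrowed from pseudofinite dimension \cite{Hru}.

For each $n$ let $\Omega_n$ carry independent $N(0,I_n/n)$ vectors $z_1,z_2,\dots$. For a finitely supported real sequence $v$ put $z(v)=\sum_jv_jz_j$. Letters $U,V$ now denote finite-dimensional spaces of such sequences, $P_V$ is the orthogonal projection, and $z_V=(z(v))_{v\in V}$.

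A field is realized as $Y=(z(v_1),\dots,z(v_k))$, and its \emph{span} is that of the $v_a$. Write $\Cov(Y|V)$ for the Gram matrix of the vectors $v_a-P_Vv_a$. Using new coordinates, a field can be split into independent fields with any prescribed covariances that sum to its own.

Call an event in the disjoint union of the $\Omega_n$ \emph{typical} if its probability in $\Omega_n$ tends to one. Fix an ultrafilter $\cU$ of events containing all typical ones. Every event in $\cU$ has probability bounded away from zero along some subsequence.

Consider bounded measurable maps $a$ sending each $\Omega_n$ into $\R^n$. Let $\cH$ be the Hilbert space they generate under $\la a,b\ra_\cH=\lim_\cU a\cdot b$. A \emph{$V$-list of rate $\eps$} consists, for each $n$, of at most $e^{\eps n}$ measurable $\R^n$-valued functions of $z_V$. Say that $a$ is \emph{$V$-simple} if for every $\eps>0$ there is such a list and an event in $\cU$ on which $a$ is within $\eps$ of a member of the list. The $V$-simple maps form a linear space. Let $\cH_V$ be its closure and $\Pi_V$ the orthogonal projection onto $\cH_V$.

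\begin{lemma}\label{lem:dp}
If $\|P_Vu\|\le\|P_{V'}u\|$ for all $u\in U$, then $\|\Pi_Va\|_\cH\le\|\Pi_{V'}a\|_\cH$ for all $a\in\cH_U$.
\end{lemma}

\begin{proof}
Let $a$ be $U$-simple and $b$ be $V$-simple, both with values in the unit ball, and let $\la a,b\ra_\cH>\delta$. It suffices to find a $V'$-simple $b'$ with values in the unit ball and $\la a,b'\ra_\cH\ge\delta$.

For small $\eps$, take approximating lists $\mathcal A(z_U)$ and $\cB(z_V)$ of rate $\eps$ inside the unit ball. For $\hat a\in\R^n$ let
\[
S_{\hat a}=\{w:\ \hat a\cdot\hat b\ge\delta+\eps\mbox{ for some }\hat b\in\cB(w)\}.
\]
On an event in $\cU$, some $\hat a\in\mathcal A(z_U)$ is within $\eps$ of $a$ and has $z_V\in S_{\hat a}$. Call a member $\hat a$ \emph{heavy} if $\P(z_V\in S_{\hat a}|z_U)\ge e^{-2\eps n}$. By a union bound, it is typical that every member with $z_V\in S_{\hat a}$ is heavy.

By hypothesis there is a contraction $T:V'\to V$ with $TP_{V'}=P_V$ on $U$. With $z'$ an independent copy of $z$, set
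\[
\tilde z(v)=z(T^*v)+z'\big((I-TT^*)^{1/2}v\big),\qquad v\in V.
\]
Then $(z_U,\tilde z)$ has the law of $(z_U,z_V)$. Write $\tilde z=\E[\tilde z|z_U]+\Sigma g$, where $\Sigma$ is a deterministic linear map, and $g$ is standard Gaussian in $\R^d$, $d\le n\dim V$, independent of $z_U$.

Let $\tau=\eps^{1/4}$, let $g'$ be an independent copy of $g$, and let $S\subset\R^d$ have $\P(g\in S)\ge e^{-2\eps n}$. Cauchy--Schwarz, applied to the ratio of the two Gaussian densities, gives
\[
\P(g+\tau g'\in S)\ge\P(g\in S)^2(1+\tau^4)^{-d/2}\ge e^{-c_1\eps n},\qquad c_1=4+\dim V .
\]
Reverse hypercontractivity \cite{Borell,MORSS} states that two events of probability at least $\pi$, determined respectively by two $\rho$-correlated standard Gaussian vectors, occur together with probability at least $\pi^{2/(1-\rho)}$. Here $\rho=(1+\tau^2)^{-1/2}\le1-\tau^2/4$. Hence, for any set $S'$,
\[
\P(g\in S')\ge e^{-2\eps n}\quad\Longrightarrow\quad\P(g\in S',\ g+\tau g'\in S)\ge e^{-8c_1\sqrt\eps\,n}.
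\]
It follows that $\P(g+\tau g'\in S\,|\,g)\ge e^{-8c_1\sqrt\eps n}$ outside a set of $g$ of measure less than $e^{-2\eps n}$.

Now take $\lceil e^{9c_1\sqrt\eps n}\rceil$ independent copies $g_r$ of $g'$. By a union bound over $\mathcal A(z_U)$, with probability tending to one every heavy member has $\tilde z+\tau\Sigma g_r\in S_{\hat a}$ for some $r$. By Fubini's theorem this remains true for some deterministic values of $z'$ and the $g_r$. With these values, $\bigcup_r\cB(\tilde z+\tau\Sigma g_r)$ is a $V'$-list of rate $O(\sqrt\eps)$. On an event in $\cU$ it has a member whose inner product with $a$ is at least $\delta$.

Thus for each $j$ there is a selection $b_j$ from a $V'$-list of rate $1/j$ with $\cE_j=\{a\cdot b_j\ge\delta\}\in\cU$. Let $b'=b_j$ for the largest $j\le n$ such that $\cE_j$ occurs, and $b'=0$ if there is none. On $\cE_j\cap\{n\ge j\}$, we have $a\cdot b'\ge\delta$, and $b'$ lies in a list of size at most $ne^{n/j}$. So $b'$ is $V'$-simple.
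\end{proof}

For mutually orthogonal $U_0,U_1,U_2$, apply the lemma with $U=U_0+U_1$, $V=U_0+U_2$ and $V'=U_0$. Since $\cH_{U_0}\subset\cH_U\cap\cH_V$, we get
\begin{equation}\label{eq:comm}
\Pi_{U_0+U_2}\Pi_{U_0+U_1}=\Pi_{U_0}.
\end{equation}
For $X,X'\in\cH^k$, write $X^TX'$ for the matrix of inner products, and $\cD_X(V)$ for the Gram matrix of $X-\Pi_VX$.

Suppose that $X\in\cH_U^k$, where $U$ is the span of a field $Y$ of covariance $K$. By Lemma \ref{lem:dp}, $\cD_X(V)$ depends only on $\Delta=\Cov(Y|V)$ and increases with it. Denote it by $\cD_X[\Delta]$. The Efron--Stein argument now gives
\begin{equation}\label{eq:ES}
\cD_X[\Delta]\preceq r\,\cD_X[\Delta/r],\qquad r=1,2,\dots
\end{equation}
To see this, split $Y$ into one piece of covariance $K-\Delta$ and $r$ further pieces of covariance $\Delta/r$. Let $\Pi_j$ correspond to the span of all pieces except the $j$-th of the latter. By (\ref{eq:comm}) these projections commute, and their product corresponds to the first piece. Then use $I-\prod_j\Pi_j\preceq\sum_j(I-\Pi_j)$.

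\subsubsection{Establishing (b)$\Rightarrow$(c)}

Fix $t\in(0,1)$. Put $\lambda_*=16/(1-\sqrt t)^2$, and take $(Q,C)$ from (b) with $\eps=(1-t)/(2\lambda_*^2)$. Set $\Delta=K-C\succ t\Psi(I-Q)$. For small $\omega>0$, the matrix $D=I-(1-\omega)Q$ satisfies
\begin{equation}\label{eq:D}
D\succ0,\qquad I-Q\preceq D\preceq I,\qquad t\Psi(D)\preceq\Delta,\qquad\theta(D)\le2\eps .
\end{equation}
Along a subsequence, $2L_n-L_n^{(2)}(Q,C,\eta_n)\to0$ for some $\eta_n\to0$. By monotone convergence we may replace $\cX_n$ by a finite subset, at a cost of $o(1)$ in both terms.

Let $(X,X')$ be a maximizing pair for the fields $(Y,Y')$. Typically both are $o(1)$-maximizers of their own duals. By Lemma \ref{lem:few}, the columns of $X$ are simple over the span of $Y$, and those of $X'$ over the span of $Y'$. In $\cH$ we have $X^TX'=Q$.

\emph{Step 1: stability at all larger scales.} We claim that, for every $V$ and $\lambda>0$,
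\begin{equation}\label{eq:scale}
\Cov(Y|V)\preceq\lambda\Delta\quad\Longrightarrow\quad\cD_X(V)\preceq(\sqrt\lambda+3)^2D.
\end{equation}
Realize $Y$ and $Y'$ as a common field of covariance $C$, with span $U_0$, plus two independent fields of covariance $\Delta$. By (\ref{eq:comm}), the columns of $X-\Pi_{U_0}X$ are orthogonal to those of $X'-\Pi_{U_0}X'$. Hence
\[
\cD_X[\Delta]+\cD_{X'}[\Delta]\preceq(X-X')^T(X-X')\preceq2D .
\]
Since $Y-Y'$ has covariance $2\Delta$, both $\Cov(Y|V)$ and $\Cov(Y'|V)$ are at most $r\Delta$, where $r=\lceil(\sqrt\lambda+\sqrt2)^2\rceil\le(\sqrt\lambda+2)^2$. For $\bar X=(X+X')/2$, convexity and (\ref{eq:ES}) give
\[
\cD_{\bar X}(V)\preceq\tfrac12\big(\cD_X(V)+\cD_{X'}(V)\big)\preceq rD.
\]
The Gram matrix of $X-\bar X$ is at most $D$, so the triangle inequality proves (\ref{eq:scale}).

\emph{Step 2: revealing the field in stages.} Start with $M_0=0$ and $D_0=I$. Given $D_j$, split off one more independent piece of $Y$, so that
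\[
Y=Y_0+\dots+Y_j+Y_{>j},\qquad Y_{>j}\mbox{ of covariance }t^2\Psi(D_j).
\]
Let $V_j$ be the span of $Y_0,\dots,Y_j$, and set $M_{j+1}=\Pi_{V_j}X$ and $D_{j+1}=\cD_X(V_j)$. The $V_j$ increase, so the $D_j$ decrease and the next split is possible. With $Q_j=I-D_j$,
\begin{equation}\label{eq:gram}
M_i^TM_j=Q_{\min(i,j)},\qquad M_j^TX=Q_j .
\end{equation}
Put $\Sigma_0=\nabla\psi(0)$ and $\Sigma_j=\nabla\psi(Q_j)-\nabla\psi(Q_{j-1})$. Then $Y_0$ has covariance $(1-t^2)K+t^2\Sigma_0$, and $Y_j$ has covariance $t^2\Sigma_j$ for $j\ge1$.

If $D_j\preceq\lambda D$ with $\lambda\ge1$, then (\ref{eq:Psi}) and (\ref{eq:D}) give $t^2\Psi(D_j)\preceq t\lambda\Delta$. By (\ref{eq:scale}), $D_{j+1}\preceq(\sqrt{t\lambda}+3)^2D$. Iterating, we reach $m$ with $D_m\preceq\lambda_*D$, and therefore
\begin{equation}\label{eq:small}
\theta(D_m)\le1-t .
\end{equation}

\emph{Step 3: returning to finite $n$.} Keep $m$ fixed and let $\eta>0$. Approximate the columns of $M_1,\dots,M_m$ by members of lists of small rate, and apply the pigeonhole principle to the choice of members. For infinitely many $n$ this gives functions $M_j(Y_0,\dots,Y_{j-1})$ and an event $\cE$ of probability at least $e^{-\eta n}$. On $\cE$, the relations (\ref{eq:gram}) hold within $\eta$ for some $\eta$-maximizer $X$ of the dual. We may take $\cE$ and $X$ to depend only on $(Y_0,\dots,Y_m,Y_{>m})$.

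Talagrand's proof of his transport inequality \cite{Tal96} shows the following. The increasing triangular map $T$ that sends a standard Gaussian vector $g$ to its law conditioned on $\cE$ satisfies $\E\|T(g)-g\|^2\le2\log(1/\P(\cE))$. Order the coordinates by stages, and compose $M_j$ and $X$ with $T$. Each $M_j$ still depends only on $Y_0,\dots,Y_{j-1}$. The approximate relations now hold almost surely, and the fields have moved by $O(\sqrt\eta)$ in $L^2$. Letting $\eta\to0$ along a subsequence, we obtain (\ref{eq:gram}) up to a deterministic $o(1)$, and
\begin{equation}\label{eq:val}
\E[f(X)+\la Y,X\ra]\ge L_n-o(1).
\end{equation}
Write $Q_j-Q_{j-1}=B_j^TB_j$ with $B_j$ of full row rank and pseudoinverse $B_j^+$. The columns of the matrices $(M_j-M_{j-1})B_j^+$ are jointly orthonormal up to $o(1)$. Gram--Schmidt, in increasing order of $j$, turns them into mutually orthogonal frames $O_j$. Redefine $M_j=\sum_{i\le j}O_iB_i$, which is a change of $o(1)$. Let $E_j$ be the span of $O_1,\dots,O_j$, with $E_0=\{0\}$, and let $\Xi_j=O_jB_j$. Then
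\[
M_j^TM_j=Q_j,\qquad X=M_m+R+o(1),\qquad R:=P_{E_m^\perp}X,\qquad R^TR=D_m+o(1).
\]

\emph{Step 4: generating the field from gradients.} This is the Gaussian conditioning of Bolthausen \cite{Bolt}; see \cite{EMS} for tensors. Take auxiliary independent fields $Z$, $\tilde W_j$ and $Y_{>m}$, of covariances $K$, $\Sigma_j$ and $t^2\Psi(D_m)$. With $M_j=M_j(Y_0,\dots,Y_{j-1})$, define recursively
\begin{align*}
W_0&=\nabla\cG(0),& Y_0&=\sqrt{1-t^2}\,Z+tW_0,\\
W_j&=P_{E_j^\perp}\big(\nabla\cG(M_j)-\nabla\cG(M_{j-1})\big)+P_{E_j}\tilde W_j,& Y_j&=tW_j .
\end{align*}
Output $X=X(Y_0,\dots,Y_m,Y_{>m})$. This is an $(m+1)$-query procedure. We check that its fields have the joint law of Step 2.

Let $\cT(E)\subset\bigoplus_i(\R^n)^{\otimes p_i}$ be spanned by the product tensors with all but at most one factor in $E$. The projection of $G=(G_i)$ on $\cT(E_j)$ determines $\nabla\cG(M_j)$. Let $\mathcal F_j$ be generated by $Z$, $\tilde W_1,\dots,\tilde W_j$, and the projections of $G$ on $\cT(E_0),\dots,\cT(E_j)$. The space $E_j$ is $\mathcal F_{j-1}$-measurable. By induction, conditionally on $\mathcal F_{j-1}$, the projection of $G$ on $\cT(E_{j-1})^\perp$ is standard Gaussian.

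For a matrix $N$ with columns in $E_j^\perp$ and $r\in\{j-1,j\}$, let $T_r=\big(\frac d{du}(M_r+uN)^{\otimes p_i}F_i\big|_{u=0}\big)_i$. Then
\[
\la\nabla\cG(M_r),N\ra=n^{-1/2}\la G,T_r\ra,\qquad\|T_r\|^2=\la\nabla\psi(Q_r),N^TN\ra,
\]
where the second identity uses $N^TM_r=0$. Each term of $T_j-T_{j-1}$ contains $N$ and at least one $\Xi_j$. So this difference is orthogonal to $\cT(E_{j-1})$, which contains $T_{j-1}$. Its squared norm is therefore $\la\Sigma_j,N^TN\ra$. Hence $W_j$ is a field of covariance $\Sigma_j$, independent of $\mathcal F_{j-1}$. Also $W_0$ has covariance $\Sigma_0$. In particular (\ref{eq:val}) applies.

\emph{Step 5: evaluating the primal.} Each term of the remainder $\cG(M_j)-\cG(M_{j-1})-\la\nabla\cG(M_{j-1}),\Xi_j\ra$ contains at least two factors $\Xi_j$. By the same orthogonality, the remainder has mean zero. Moreover,
\[
\la\nabla\cG(M_{j-1}),\Xi_j\ra=\sum_{i<j}\la W_i,\Xi_j\ra,\qquad\la\nabla\cG(M_m),R\ra=\sum_{i\le m}\la W_i,R\ra .
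\]
In the expansion of $(M_m+R)^{\otimes p_i}F_i$, a term with two or more factors $R$ has squared norm at most $\theta(D_m)+o(1)$. By (\ref{eq:inj}) and (\ref{eq:small}), these terms contribute at most $c\sqrt{1-t}+o(1)$ in expectation. Summing, and using $\E\la W_i,M_i\ra=0$,
\[
\E\,\cG(X)\ge\E\sum_{i\le m}\la W_i,X-M_i\ra-c\sqrt{1-t}-o(1)=\E\Big\la\sum_{i\le m}W_i,X\Big\ra-c\sqrt{1-t}-o(1).
\]
It remains to replace $\sum_iW_i$ by $Y$. The field $\sum_{i\le m}(Y_i-W_i)$ has covariance at most $2(1-t)K$. Since $Y_{>m}$ is independent of $M_m$, Cauchy--Schwarz and (\ref{eq:Psi}) give
\[
|\E\la Y_{>m},X\ra|\le\E|\la Y_{>m},R\ra|+o(1)\le\sqrt{k\la D_m,\Psi(D_m)\ra}+o(1)\le\sqrt{k(1-t)}+o(1).
\]
With (\ref{eq:val}) we conclude that $\E[f(X)+\cG(X)]\ge L_n-c\sqrt{1-t}-o(1)$, where $c$ depends on neither $t$ nor $m$. Taking $t$ close to one proves (c) and completes the proof of Theorem \ref{thm:main}. \qed

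\subsubsection{Verifying condition (\ref{eq:crit})}

Let $y\sim N(0,K)$. Call the dual \emph{regular} if there is a gradient $u:\R^k\to\R^k$ of a convex function with the following two properties. First, $u$ lies in the Gaussian Sobolev space $W^{1,2}$; we write $J=\nabla u(y)\succeq0$. Second, whenever $\eta_n\to0$, the rows of the $\eta_n$-maximizers $X$ of the dual satisfy
\[
\sup_X\frac1n\sum_{j=1}^n\|\sqrt n\,X_j-u(\sqrt n\,Y_j)\|^2\to0\quad\mbox{in probability}.
\]

\begin{theorem}\label{thm:AT}
Assume that $K\succ0$ and the dual is regular. Let $\varrho$ be the spectral radius of
\[
D\mapsto\E\big[J\,\Phi(D)\,J\big]
\]
on symmetric $k\times k$ matrices. If $\varrho\le1$, then $L_n-\xi_n\to0$. If $\varrho>1$, then $\liminf_n(L_n-\xi_n)>0$.
\end{theorem}

\begin{proof}
Let $\cD(\Delta)=I-\E u(y)u(y')^T$, where $y'\sim N(0,K)$ is jointly Gaussian with $y$, with cross-covariance $K-\Delta$. By regularity, the law of large numbers and concentration, the doubling pairs along any subsequence are exactly $(I-\cD(\Delta),K-\Delta)$.

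The Hermite expansion of $v\cdot u$ writes $v^T(I-\cD(\Delta))v$ as a series of terms $\la A_r,(I-K^{-1/2}\Delta K^{-1/2})^{\otimes r}A_r\ra$. As for $\Psi$, it follows that $\cD$ is increasing and concave along rays. The same expansion gives $\cD(\eta\Delta)/\eta\uparrow\cJ(\Delta):=\E[J\Delta J]$ as $\eta\downarrow0$.

Suppose $\varrho\le1$ and $t<1$. The maps $\Phi\cJ$ and $\cJ\Phi$ have the same spectral radius, so $\Delta=\eta\sum_{j\ge0}(t\Phi\cJ)^j(I)$ converges. For small $\eta$ we have $\Delta\preceq K$ and $t\Psi(\cD(\Delta))\preceq t\Phi\cJ(\Delta)\prec\Delta$. Also $\theta(\cD(\Delta))=O(\eta^2)$. Thus (b) holds along every subsequence.

Suppose $\varrho>1$. The Perron--Frobenius theorem for cones gives $B\succeq0$, $B\ne0$, with $\cJ\Phi(B)=\varrho B$. We have $\theta(B)>0$. Otherwise
\[
0=\varrho\,\theta(B)=\E\|\Phi(B)^{1/2}J\Phi(B)^{1/2}\|^2,
\]
and $J\succeq0$ would force $J\Phi(B)=0$, hence $B=0$.

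Choose $t<1$ with $t^3\varrho>1$. The matrices $\cD(t^3\eta\Phi(B))/\eta$ increase to $t^3\varrho B$, so their ranges lie in that of $B$, and they dominate $B$ for small $\eta$. By (\ref{eq:Psi}), $D_*=\eta B$ then satisfies $D_*\preceq\cD(t^2\Psi(D_*))$ for a small fixed $\eta$.

If (b) held, for each $\eps$ we would have $\Delta$ and $D$ as in (\ref{eq:D}), with $\cD(\Delta)=I-Q\preceq D$. Let $\lambda$ be minimal with $D_*\preceq\lambda D$. If $t\lambda\ge1$, then $t^2\Psi(D_*)\preceq t\lambda\Delta$, and concavity gives $D_*\preceq t\lambda\cD(\Delta)\preceq t\lambda D$, contradicting minimality. So $\lambda<1/t$ and $\theta(D_*)\le2\eps/t^2$ for every $\eps$. This contradicts $\theta(B)>0$, so (a) fails.
\end{proof}

\begin{corollary}
Let $K\succ0$, $\cX_n=\St(n,k)$ and $f=0$. Then $\xi_n\to\tr\sqrt K$ if and only if $D\mapsto K^{-1/2}\Phi(D)K^{-1/2}$ has spectral radius at most one.
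\end{corollary}

\begin{proof}
If $Y=U|Y|$ is the polar decomposition, then $\tr|Y|-\la Y,X\ra=\frac12\|(X-U)|Y|^{1/2}\|^2$, and $|Y|\to\sqrt K$. So $L_n\to\tr\sqrt K$, and the dual is regular with $u(y)=K^{-1/2}y$.
\end{proof}

For $k=1$ this is the known threshold $\psi''(1)\le\psi'(1)$ \cite{CS}. If all orders equal $p$, then $\Phi(I)=(p-1)K$, and the radius is $p-1$. The formula therefore always holds for matrices, and never for homogeneous forms of order three or more. In the matrix case, taking $F_i=RA_iR^T$ for arbitrary symmetric $A_i$ gives
\[
\lim_n\E\lambda_{\max}\Big(A_0\otimes I+\sum_{i=1}^lA_i\otimes\frac{G_i+G_i^T}{\sqrt{2n}}\Big)=\max_{\|R\|=1}\Big[\tr(RA_0R^T)+2\tr\Big(\sum_{i=1}^l(RA_iR^T)^2\Big)^{1/2}\Big].
\]
This is the known dual form of Lehner's formula. Here both of its bounds are obtained for indefinite coefficients without spectral methods.

\begin{corollary}
Let $K\succ0$ and $f=0$, and let $\cX_n$ consist of the row permutations of a frame $A_n$. Suppose that the empirical law of the rows of $\sqrt nA_n$ converges to $\nu$ in the quadratic Wasserstein distance, and that the Brenier map $u$ from $N(0,K)$ to $\nu$ lies in $W^{1,2}$. Then $\xi_n\to\E[y\cdot u(y)]$ if and only if $\varrho\le1$.
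\end{corollary}

\begin{proof}
The dual is the optimal transport problem between the two empirical laws of rows. By uniqueness and stability of the optimal plan \cite{Villani}, near-optimal couplings converge to the law of $(y,u(y))$. Approximating $u$ in $L^2$ by bounded continuous maps gives regularity.
\end{proof}

For example, take $k=l=1$, $\psi(q)=q^2$, the weights $a_j=j/n-1/2+b$, and $v=b^2+1/12$. The Brenier map is a shifted and rescaled normal distribution function, and $\varrho=1/(2\pi\sqrt3\,v)$. With the maximum taken over all permutations $\tau$,
\[
n^{-3/2}\,\E\max_\tau\sum_{i,j}G_{ij}\,a_{\tau(i)}a_{\tau(j)}\to\sqrt{\frac v{2\pi}}\qquad\Longleftrightarrow\qquad b^2\ge\frac1{2\pi\sqrt3}-\frac1{12}.
\]
Strong random duality thus holds on this finite set above a threshold $|b|\approx0.0925$, and fails below it.

\section{Conclusion}

For Kronecker--Gaussian forms with fixed coefficients, on arbitrary sets of frames, strong random duality is decided by two copies of the random dual. When it holds, boundedly many gradient evaluations come within any fixed distance of the optimal value. For regular duals the test is a zero-temperature, matrix-valued de Almeida--Thouless condition, and Lehner's formula lies exactly on its boundary.

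The proof gives no rate of convergence and no bound on the computation between queries. It does not cover min--max problems or coefficients whose size grows with $n$.

\begin{thebibliography}{99}\small
\bibitem{AT} J.~R.~L. de Almeida and D.~J. Thouless. Stability of the Sherrington--Kirkpatrick solution of a spin glass model. \emph{J. Phys. A} 11, 1978.
\bibitem{Bolt} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.} 325, 2014.
\bibitem{Borell} C. Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180, 1982.
\bibitem{Bosch} D. Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.
\bibitem{CHI} H.-B. Chen, F.-H. Ho, and V. Issa. Free energy of non-convex vector spin glasses. arXiv:2610.18744.
\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350, 2017.
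\bibitem{CY} B. Collins and Y. Yamagishi. A Sudakov--Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.
\bibitem{EMS} A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49, 2021.
\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50, 1985.
\bibitem{Guerra} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen. A new application of random matrices: ${\rm Ext}(C^*_{red}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.
\bibitem{Hru} E. Hrushovski. On pseudo-finite dimensions. \emph{Notre Dame J. Formal Logic} 54, 2013.
\bibitem{HS} B. Huang and M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
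\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.
\bibitem{MR} A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.} 154, 2006.
\bibitem{PanBook} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Pan18} D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46, 2018.
\bibitem{Schultz} H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. \emph{Probab. Theory Related Fields} 131, 2005.
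\bibitem{Slepian} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 1962.
\bibitem{S0} M. Stojnic. Regularly random duality. arXiv:1303.7295.
\bibitem{S1} M. Stojnic. An RDT based confirmation of Lehner's formula for Kronecker-Gaussian matrices. arXiv:2607.26551.
\bibitem{S2} M. Stojnic. Proving Lehner's formulas via RDT -- indefinite and asymmetric scenarios. arXiv:2608.18990.
\bibitem{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{Tal06} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.
\bibitem{TalBook} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.
\bibitem{TOH} C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Ton} F.~L. Toninelli. About the Almeida--Thouless transition line in the Sherrington--Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60, 2002.
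\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Vil} M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003.
\end{thebibliography}

\end{document}
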